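# The Limits of Elliptical Fitting in Quadratically Perturbed Chance Constrained Programming: Kotz vs. t-Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chance constraint can be safely approximated by fitting a simple density and tightening the outage probability according to the Kullback-Leibler (KL) divergence. This paper determines how good the approximation can be for a centred positive semidefinite form $x^TAx$ when any elliptical fit is allowed. First, the best radial law for a given centre and scatter matrix is found exactly. Then, the uncertainty is taken to have i.i.d. non-Gaussian blocks with bounded density and finite fourth moments, with the outage probability $p$ fixed and the dimension $n$ growing. Every elliptical fit needs a threshold of at least $(1-e^{-2\delta/p}-o(1))\,n\|A\|$, where $\delta$ is the divergence from Gaussian per coordinate, whereas Markov's inequality needs only $\mathrm{Tr}(A)/p$. The bound holds for all but a vanishing fraction of the orientations of $A$, and for every $A$ when the scatter matrix is proportional to the covariance. Its sharp form is a convex functional of $A$, which one Kotz fit attains asymptotically for all $A$. For forms of bounded rank, with the same proviso on orientations, no t-distribution improves asymptotically on the Gaussian of matched entropy. For such forms and positive excess kurtosis, the moment-matched t-distribution of least divergence is asymptotically strictly worse than the moment-matched Gaussian. Finally, centred quadratic forms are shown to be unimodal under every Kotz law with $n\ge4$.

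**Index Terms**

Chance-constrained programming, Kullback-Leibler divergence, elliptical distribution, Kotz distribution, lower bound.

## I. Introduction

Chance constrained programming (CCP) asks that a requirement hold with high probability under parameter uncertainty. The requirement is often quadratic in the uncertainty, as with the mean square error (MSE) of a wireless link. The probability is then hard to compute, and it is replaced by a safe approximation [2], for example one based on moments [3].

A way to use more than moments is to place the true density in a KL ball around a simple one. The worst case over the ball is an ordinary chance constraint with a smaller outage probability [4]–[6]. Recent work uses a Gaussian reference law [7] or a prescribed complex elliptical law [8]. The closest work is that of He [1], who asked which law should be fitted when the constraint is quadratic. It is proved there that centred quadratic forms of a multivariate t-vector are unimodal, so that the Vysochanskii-Petunin (V-P) inequality applies. The degrees of freedom are chosen to minimize the divergence. In simulations with four antennas, the t-fit beats both the Gaussian fit and the moment method. Other elliptical laws, with Kotz as the named example, and the optimization of all parameters of the t-fit are left unresolved [1, Remarks 2 and 3].

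In this paper, the fit is optimized over the whole elliptical class, and the resulting constraint is evaluated exactly. The lower bounds therefore apply to every inequality that might replace the V-P inequality. Under the i.i.d. model of Section IV, the asymptotically smallest certifiable threshold is identified, for all but exceptional orientations of the form. It is of order $n\|A\|$, so fitting loses to the moment method for forms of rank $o(n)$. It is attained by a Kotz law whose radius is *more* concentrated than the Gaussian radius. Thus a fit of least divergence need not be a least conservative one. To my knowledge, no earlier work gives such matching bounds.

The tools are the Donsker-Varadhan formula [9] and a uniform version of the large deviation estimate behind rank-one spherical integrals [10]. The unimodality proof takes from [1] the use of multiplicative strong unimodality [11]. It combines this with a sign pattern going back to von Neumann [12] and with B-splines [13].

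Section II finds the best radial law, and Section III proves the unimodal property. The lower bounds and the matching fits are given in Section IV. Section V treats transceiver design, Section VI evaluates the constants, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $D(\cdot\|\cdot)$ is the KL divergence and $h(\cdot)$ is differential entropy. $\mathbb P_i$ and $\mathbb E_i$ refer to the density $f_i$. The vector $U$ is uniform on the unit sphere of $\mathbb R^n$. Also, $S=\|x\|^2$ and $J(y)=y-1-\ln y$. A complex $N$-vector is treated as a real vector with $n=2N$.

## II. Problem Formulation and the Best Radial Law

### A. The Certified Threshold

The constraint of interest is
$$\mathbb P_0\{x^TA(w)x\ge\varepsilon\}\le p,\qquad A(w)\succeq0,\tag{1}$$
where $w$ is the decision, $p\in(0,1)$, and $x\in\mathbb R^n$ has density $f_0$ with zero mean and identity covariance. This is the problem of [1] under its condition $A(w)\mu=0$, after centring and whitening.

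A *fit* is a density $f_1$ with $d=D(f_0\|f_1)<\infty$. It *certifies* an event $E$ if
$$\mathbb P_1(E)\le\phi(p,d):=\sup_{z>0}\frac{e^{-d}(1+z)^p-1}{z}.\tag{2}$$
This implies $\mathbb P_0(E)\le p$, and it is the constraint of problem (P1) in [1]. For $d>0$ the supremum is attained [1, Theorem 1], so (2) is equivalent to
$$d+\ln\big(1+z\,\mathbb P_1(E)\big)\le p\ln(1+z)\quad\text{for some }z>0.\tag{3}$$
The following bounds will be used:
$$(p/e)\,e^{-d/p}\le\phi(p,d)\le e^{-d/p}.\tag{4}$$
For the first, choose $z$ with $(1+z)^p=e^d(1+p)$, so that $z\le e^{1+d/p}$. For the second, put $q=e^{-d/p}$ and note that $(q+qz)^p\le1+qz$.

For nonzero $A\succeq0$, the *certified threshold* is
$$T(f_1,A)=\min\{\varepsilon: f_1\text{ certifies }\{x^TAx\ge\varepsilon\}\}.$$
A decision is feasible for the fitted problem exactly when $T(f_1,A(w))\le\varepsilon$. For comparison, Markov's inequality shows that $\mathrm{Tr}(A(w))/p\le\varepsilon$ already implies (1).

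### B. Optimizing the Radial Law

An elliptical density has the form $f_1(x)=g(Q(x))$, where
$$Q(x)=(x-m)^TB(x-m),\qquad B\succ0.$$
The centre $m$, the scatter matrix $B^{-1}$ and the function $g\ge0$ are arbitrary. Given $Q=q$, every such density assigns to $E$ the probability
$$\sigma(q)=\mathbb P\{m+\sqrt q\,B^{-1/2}U\in E\}.$$
Let $\mu_i$ be the law of $Q$ under $f_i$. Let $\bar f$ be the density of the form $g(Q)$ under which $Q$ has law $\mu_0$, and put $d_*=D(f_0\|\bar f)$. The chain rule gives
$$d=d_*+D(\mu_0\|\mu_1).\tag{5}$$

**Theorem 1.** *Fix $m$ and $B$, and suppose that $0<d_*<\infty$. Some elliptical fit with these parameters certifies $E$ if and only if*
$$d_*+\mathbb E_0\ln\big(1+z\sigma(Q)\big)\le p\ln(1+z)\quad\text{for some }z>0.\tag{6}$$
*In that case, the fit $f_1\propto\bar f/(1+z\sigma(Q))$ certifies $E$.*

*Proof:* Since $\mathbb P_1(E)=\int\sigma\,d\mu_1$, equation (5) turns the left side of (3) into
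$$d_*+D(\mu_0\|\mu_1)+\ln\int(1+z\sigma)\,d\mu_1.$$
By the Donsker-Varadhan formula, the last two terms add up to at least $\int\ln(1+z\sigma)\,d\mu_0$. Equality holds when $d\mu_0/d\mu_1\propto1+z\sigma$. ■

The fit of least divergence is $\bar f$. The fit in Theorem 1 accepts a larger divergence in order to remove mass from the radii at which outage is likely.

**Corollary 1.** *Suppose that $\mathbb P_0\{Q\ge q_0\}\ge p$ and that $\sigma(q)\ge\sigma_0>0$ for all $q\ge q_0$. If an elliptical fit with parameters $m,B$ certifies $E$, then $\sigma_0\le e^{-d_*/p}$.*

*Proof:* The case $d_*=0$ is trivial. Otherwise (6) holds, and its expectation is at least $p\ln(1+z\sigma_0)\ge p\ln\sigma_0+p\ln(1+z)$. ■

*Remark 1.* Corollary 1 gives bounds in finite dimension for any $f_0$. Let $m=0$, $B=I$ and $n\ge3$, and let the top eigenvalue of $A$ be repeated, as it is for a Hermitian form. Since $\mathbb P\{U_1^2+U_2^2\ge\tau\}=(1-\tau)^{n/2-1}$, every such fit satisfies
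$$T(f_1,A)\ge q_0\|A\|\Big(1-e^{-2d_*/(p(n-2))}\Big).$$

## III. Unimodal Property Beyond the t-Distribution

A Kotz law has $g(q)\propto q^{a-1}e^{-bq^s}$ with $b,s>0$ and $a-1+n/2>0$ [14]. The optimal fit of Section IV belongs to this family. The next theorem shows that the V-P method of [1] is available for it.

Two known facts are used. Unimodality is preserved by weak limits [15]. Also, if $W>0$ and $\ln W$ has a log-concave density, then $WV$ is unimodal for every independent unimodal $V$ [11].

**Theorem 2.** *Let $x$ have an elliptical density on $\mathbb R^n$, $n\ge4$, under which $\ln Q$ has a log-concave density. Then $x^TAx$ is unimodal for every symmetric $A$ with $Am=0$. This includes every Kotz law.*

*Proof:* The form is distributed as $QV$, where $V=U^TB^{-1/2}AB^{-1/2}U$ is independent of $Q$. It suffices to show that $V$ is unimodal. By taking limits, the eigenvalues $\lambda_1<\dots<\lambda_n$ of $B^{-1/2}AB^{-1/2}$ may be assumed distinct.

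Let $n=2k$. Polar coordinates in consecutive pairs of eigen-coordinates give $V=\sum_{j=1}^k\Lambda_jY_j$. Here $Y$ is uniform on the simplex, $\Lambda$ is independent of $Y$, and $\Lambda_j\in(\lambda_{2j-1},\lambda_{2j})$ almost surely.

Let $n=2k+1$. Generate $U$ by choosing a uniform random hyperplane and then a uniform unit vector in it. The even case and Cauchy interlacing give the same representation, with $\Lambda_j\in(\lambda_{2j-1},\lambda_{2j+1})$ almost surely.

In both cases $k\ge2$, and the $\Lambda_j$ lie in fixed, disjoint, ordered intervals. Given $\Lambda$, the density of $V$ is the B-spline [13]
$$(k-1)\sum_{j=1}^k\frac{(t-\Lambda_j)_+^{k-2}}{\prod_{i\ne j}(\Lambda_i-\Lambda_j)}.$$
Its distributional derivative of order $k-1$ consists of atoms at the $\Lambda_j$ with signs $(-1)^{j-1}$. Hence, for any finite mixture $M$ of these splines, $M^{(k-1)}$ has $k-1$ sign changes. Differentiating a nonzero compactly supported function adds at least one sign change, so $M'$ has at most one. Thus $M$ is unimodal. The law of $V$ is a weak limit of such mixtures and is also unimodal.

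For a Kotz law, the log-density of $\ln Q$ is $(a-1+n/2)u-be^{su}$ plus a constant, which is concave. ■

## IV. Limits of the Safe Approximations

### A. Uncertainty Model

**Assumption 1.** The vector $x$ consists of $n/\ell$ independent copies of a fixed random vector in $\mathbb R^\ell$. This vector has a bounded non-Gaussian density, zero mean, identity covariance and finite fourth moments.

Independent Logistic entries ($\ell=1$) and independent complex Gaussian mixture entries ($\ell=2$) are examples. Put
$$\delta=\frac1nD\big(f_0\|\mathcal N(0,I)\big),\qquad v=\frac{\mathrm{Var}_0(S)}{2n},\qquad c=e^{-2\delta/p}.$$
These numbers do not depend on $n$, and $0<\delta<\infty$. Positive excess kurtosis means $v>1$.

Assumption 1 is in force from now on, $p$ is fixed, and $n\to\infty$. Constants $C$ and error terms may depend on the block law and on fixed scalar parameters. They never depend on $A$ or on the fit.

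For $\beta\in(0,1)$, define
$$\Psi_\beta(A)=\max\{\mathrm{Tr}(A\Sigma):\ \Sigma\succeq0,\ \mathrm{Tr}\,\Sigma=n,\ \det\Sigma\ge\beta^n\}.\tag{7}$$
This is a convex function of $A$ that depends only on its spectrum.

**Lemma 1.** *Let $A\succeq0$ be nonzero and $n\ge2$.*

*(a) $\Psi_\beta(A)=n\min_{t\ge\|A\|}\{t-\beta\det(tI-A)^{1/n}\}$.*

*(b) $(1-\beta)n\|A\|\le\Psi_\beta(A)\le n\|A\|$. For fixed $\beta$ and rank $o(n)$, the lower bound is asymptotically exact. As functions of $\beta$, $\Psi_\beta(A)$ is nonincreasing and $\Psi_\beta(A)/(1-\beta)$ is nondecreasing.*

*(c) $\mathbb P\{nU^TAU>\Psi_\beta(A)\}\le\beta^{n/2}$.*

*(d) For fixed $\beta,\theta\in(0,1)$ and large $n$, $\mathbb P\{nU^TAU\ge(1-\theta)\Psi_\beta(A)\}\ge\beta^{n/2}e^{-C\sqrt n}$.*

*Proof:* See Appendix A. ■

The scale of $B$ can be absorbed into $g$. Let $B'$ be obtained from $B$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,\sqrt n)$. By continuity, $B$ can be scaled so that
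$$\mathrm{Tr}\,B'=n.\tag{8}$$
If $B$ is a multiple of $I$, this gives $B=I$. Define
$$\mathcal L(x)=\frac n2\ln\frac{2\pi eQ(x)}n-\frac12\ln\det B.$$

**Lemma 2.** *Fix $\theta\in(0,1)$. The following hold uniformly in $m$ and in $B$ satisfying (8).*

*(a) $\mathbb P_0\{Q\ge(1-\theta)n\}\to1$.*

*(b) $\mathbb E_0\mathcal L-h(x)\ge n\delta-o(n)$ and $d_*\ge n\delta-o(n)$.*

*(c) If $n\ge4$, $\rho\succeq0$ and $\mathrm{Tr}\,\rho=1$, then $\mathrm{Tr}(\rho\,O^TB^{-1}O)\ge1-\theta$ for all orthogonal $O$ outside a set of Haar measure at most $2/(\theta^2\sqrt n)$.*

*(d) With $y=S/n$, $n\,\mathbb E_0|J(y)-(y-1)^2/2|\to0$. In particular, $\mathbb E_0J(y)=(v+o(1))/n$.*

*Proof:* See Appendix B. ■

### B. The Largest Feasible Set

Let $f_K$ be the Kotz density
$$f_K(x)\propto\|x\|^{2k-n}\exp(-k\|x\|^2/n),\qquad k=n^{3/2}.\tag{9}$$
Under $f_K$, the variable $S$ is Gamma distributed with shape $k$ and mean $n$. Hence $f_K$ has the same mean and covariance as $f_0$. The standard Gaussian corresponds to shape $n/2$.

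The main result is the following.

**Theorem 3.** *Let Assumption 1 hold, and fix $p,\eta\in(0,1)$. There are $n_0$ and $C$ such that the following hold for $n\ge n_0$ and every nonzero $A\succeq0$.*

*(a) Every elliptical fit satisfies*
$$T(f_1,OAO^T)\ge(1-\eta)\Psi_c(A)\ge(1-\eta)\big(1-e^{-2\delta/p}\big)\,n\|A\|\tag{10}$$
*for all orthogonal $O$ outside a set of Haar measure at most $C/\sqrt n$. If $B$ is a multiple of $I$, then (10) holds for every $O$.*

*(b) The Kotz fit (9) satisfies $T(f_K,A)\le(1+Cn^{-1/4})\Psi_c(A)$.*

*Proof:* (a) Fix a small $\theta>0$, and define $\beta>c$ by $1-\beta=(1-\theta)(1-c)$. Put $\tilde A=B^{-1/2}OAO^TB^{-1/2}$. Suppose that $f_1$ certifies $E=\{x^TOAO^Tx\ge\varepsilon\}$ for some $\varepsilon\le(1-\theta)^2\Psi_\beta(\tilde A)$.

A positive semidefinite form $F$ satisfies $F(m+y)+F(m-y)\ge2F(y)$. By the symmetry of $U$ and Lemma 1(d), every $q\ge(1-\theta)n$ therefore has
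$$\sigma(q)\ge\tfrac12\,\mathbb P\{qU^T\tilde AU\ge\varepsilon\}\ge\tfrac12\beta^{n/2}e^{-C\sqrt n}.$$
Corollary 1 and Lemma 2(a),(b) bound the right side by $e^{-d_*/p}\le c^{n/2}e^{o(n)}$. This is impossible for large $n$, since $\beta>c$. Together with Lemma 1(b), this gives
$$T(f_1,OAO^T)\ge(1-\theta)^2\Psi_\beta(\tilde A)\ge(1-\theta)^3\Psi_c(\tilde A).$$

Let $\Sigma$ attain $\Psi_c(A)$, and put $\rho=A^{1/2}\Sigma A^{1/2}/\Psi_c(A)$, which has unit trace. The matrix $\tilde A$ has the same spectrum as $A^{1/2}O^TB^{-1}OA^{1/2}$. Using $\Sigma$ in (7) for the latter matrix yields
$$\Psi_c(\tilde A)\ge\Psi_c(A)\,\mathrm{Tr}(\rho\,O^TB^{-1}O).$$
The trace equals $1$ if $B=I$, and in general it is controlled by Lemma 2(c). Choosing $(1-\theta)^4\ge1-\eta$ proves the first inequality in (10). The second is Lemma 1(b).

(b) The Gamma density with shape $k$ and mean $n$ is $a_k\,s^{-1}e^{-kJ(s/n)}$, where $a_k=k^ke^{-k}/\Gamma(k)$ increases with $k$. Comparing the shapes $k$ and $n/2$ and using Lemma 2(d),
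$$d_K:=D(f_0\|f_K)\le n\delta+k\,\mathbb E_0J(S/n)\le n\delta+C\sqrt n.$$
Put $\phi_K=\phi(p,d_K)$ and $\beta_n=(\phi_K/2)^{2/n}$, and define $r_n$ by $\mathbb P_K\{S>r_nn\}=\phi_K/2$. By Lemma 1(c) and the union bound,
$$T(f_K,A)\le r_n\Psi_{\beta_n}(A).\tag{11}$$
By (4), $\beta_n\ge c-C/\sqrt n$ and $\ln(2/\phi_K)\le Cn$. The Chernoff bound $\mathbb P_K\{S>yn\}\le e^{-kJ(y)}$ for $y\ge1$ then gives $r_n\le1+Cn^{-1/4}$. Finally, Lemma 1(b) gives $\Psi_{\beta_n}(A)\le(1+C/\sqrt n)\Psi_c(A)$. ■

Consequently, every decision certified by any elliptical fit with scatter proportional to the covariance is also certified by (9), once $\varepsilon$ is increased by a factor $1+o(1)$.

*Remark 2.* The exceptional orientations cannot be removed. Take $A\succ0$, $B=A$ and $m=0$. Then $\sigma(q)=\mathbf 1\{q\ge\varepsilon\}$, and (6) holds for large $z$ whenever $\mathbb P_0(E)<p$. A fit tailored to one decision and threshold can thus be essentially exact. Theorem 3 measures the cost of choosing the fit before the decision, as is done in [1].

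### C. Comparison of t-Distribution and Gaussian

A Gaussian scale mixture is a law $\int\mathcal N(m,sB^{-1})\,\pi(ds)$, where $\pi$ is a probability measure on $(0,\infty)$. Every t-distribution has this form, whatever its centre, scatter matrix and degrees of freedom.

**Theorem 4.** *Let Assumption 1 hold, and fix $p,\eta\in(0,1)$.*

*(a) For large $n$, every Gaussian scale mixture fit and every nonzero $A\succeq0$ satisfy*
$$T(f_1,OAO^T)\ge(1-\eta)\,\frac{1-e^{-2\delta}}p\,n\|A\|,$$
*with the same proviso on $O$ as in Theorem 3(a).*

*(b) For nonzero $A\succeq0$ of bounded rank, $T(f_1,A)/(n\|A\|)$ has the following limits, which increase strictly down the table.*

| Fit | Limit |
|---|---|
| Kotz fit (9) | $1-e^{-2\delta/p}$ |
| Entropy-matched Gaussian $\mathcal N(0,e^{-2\delta}I)$ | $(1-e^{-2\delta})/p$ |
| Moment-matched Gaussian $\mathcal N(0,I)$ | $2\delta/p$ |
| Moment-matched t of least divergence, if $v>1$ | $\big(e^{2(v-1)\delta/p}-1\big)/(v-1)$ |

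*Proof:* See Appendices C and D. ■

For forms of bounded rank, the best that can be done with all parameters of a t-fit is therefore achieved asymptotically by a Gaussian of reduced variance.

*Remark 3.* Theorem 4 concerns the fitted constraint (2). It does not contradict [1, Theorem 5], which compares two V-P relaxations of (2). For a fixed moment order $r\ge1$, these relaxations require $\mathbb E_1(x^TAx)^r\le e\,\phi(p,d)\,\varepsilon^r$. For any moment-matched elliptical fit, Jensen's inequality, (4) and Lemma 2(b) then force
$$\varepsilon\ge\mathrm{Tr}(A)\,e^{n\delta/(pr)-o(n)}.$$
Both relaxations are thus exponentially more conservative than the optimum in Theorem 3.

### D. Convex Formulation

Let $A(w)=L(w)^TL(w)$ with $L$ affine. By (11), the constraint $r_n\Psi_{\beta_n}(A(w))\le\varepsilon$ is safe in every dimension $n\ge2$, and the proof of Theorem 3(b) shows that it attains the limit. By Lemma 1(a), it is equivalent to the existence of $t$ and $X\succeq0$ such that
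$$\begin{bmatrix}tI-X&L(w)^T\\L(w)&I\end{bmatrix}\succeq0,\qquad t-\beta_n(\det X)^{1/n}\le\frac{\varepsilon}{nr_n}.$$
These conditions are jointly convex in $(w,t,X)$.

## V. Application in Multiuser Transceiver Design

Consider the downlink of [1] with $N$ transmit antennas and a fixed number of single-antenna users. User $j$ has channel $\hat h_j+\Delta_j$, equalizer $F_j$ and MSE target $\varepsilon_j$, and $G$ is the precoder. The real and imaginary parts of $\Delta_j$ form the vector $\sigma_ex/\sqrt2$, where $x$ satisfies Assumption 1 with $n=2N$. The matrix $\hat H$ with rows $\hat h_j^T$ is assumed to satisfy $\hat H\hat H^H/N\to I$. This holds almost surely for independent standard complex Gaussian entries. As in the t-fitted design of [1], the condition $F_j\hat h_j^TG=e_j^T$ is imposed.

**Corollary 2.** *Fix $\varepsilon_j<\sigma_e^2(1-e^{-2\delta/p})$. For large $N$, the fitted design problem is infeasible for every elliptical fit with scatter proportional to the covariance, at any transmit power. The true chance constrained problem is feasible for any fixed positive targets when $N$ is large.*

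*Proof:* Put $b=F_jGe_j$. Then $\hat h_j^Tb=1$, so $\|b\|^2\ge(1-o(1))/N$. The MSE is at least $|\Delta_j^Tb|^2$, which is a form in $x$ of norm $\sigma_e^2\|b\|^2/2$. By (10), certification requires $\varepsilon_j\ge(1-o(1))\sigma_e^2(1-c)$.

For the true problem, take $G=t\hat H^\dagger$ and $F_j=1/t$. The noise term vanishes as $t\to\infty$. The remaining MSE has mean $\sigma_e^2\|\hat H^\dagger\|_F^2=O(1/N)$, so Markov's inequality gives feasibility. ■

Such fits therefore create an MSE floor that additional antennas do not lower.

## VI. Numerical Values and Discussion

For Logistic entries, $\delta=\frac12\ln(2\pi e)-2+\ln(\pi/\sqrt3)\approx0.01436$ and $v=1.6$. The table evaluates the limits of Theorem 4(b).

| Fit | $p=0.1$ | $p=0.01$ | $p=0.001$ |
|---|---|---|---|
| Kotz | 0.250 | 0.943 | 1.00 |
| Entropy-matched Gaussian | 0.283 | 2.83 | 28.3 |
| Moment-matched Gaussian | 0.287 | 2.87 | 28.7 |
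| Moment-matched t of least divergence | 0.313 | 7.67 | $5.1\times10^7$ |

Appendix D shows that the t-fit saves only about $(v-1-\ln v)/2\approx0.065$ nats out of $n\delta$. Its tail is meanwhile evaluated at a probability of order $e^{-n\delta/p}$, where the heavier decay costs more than this saving. The entries are limits as $n\to\infty$, not simulation results, and they make no prediction for the four-antenna experiments of [1].

## VII. Conclusions

For quadratically perturbed CCP, the best radial law of an elliptical fit has been found exactly. Under Assumption 1, and apart from exceptional orientations, the asymptotically smallest certifiable threshold is $\Psi_c(A)$, which is of order $n\|A\|$. A moment-matched Kotz fit attains it through a convex constraint and retains the unimodal property. For forms of bounded rank, all t-fits stay a constant factor above this limit, and all elliptical fits lose a factor of order $n$ to Markov's inequality. Within this method, avoiding the loss requires a non-elliptical fit or one that depends on the decision.

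## Appendix A: Proof of Lemma 1

(a) The set $\{\Sigma\succ0:\det\Sigma\ge\beta^n\}$ is convex and has $I$ as an interior point. Dualizing the trace constraint therefore gives
$$\Psi_\beta(A)=\min_t\Big\{nt-\inf_{\Sigma\succ0,\ \det\Sigma\ge\beta^n}\mathrm{Tr}\big((tI-A)\Sigma\big)\Big\}.$$
The infimum is $-\infty$ for $t<\|A\|$. For $t\ge\|A\|$ it is $n\beta\det(tI-A)^{1/n}$, by the arithmetic-geometric mean inequality.

(b) The upper bound and the monotonicity of $\Psi_\beta$ are immediate. For the lower bound, take $\Sigma=\beta I+(1-\beta)n\,aa^T$, where $a$ is a top unit eigenvector of $A$.

With $t=(1+\theta)\|A\|$,
$$\det(tI-A)^{1/n}\ge t\,\big(\theta/(1+\theta)\big)^{\mathrm{rank}(A)/n}.$$
Part (a) now proves asymptotic exactness for rank $o(n)$, on letting $n\to\infty$ and then $\theta\to0$.

Let $\beta<\beta'$ and $\lambda=(1-\beta')/(1-\beta)$. If $\Sigma$ is feasible for $\beta$, the concavity of $\det^{1/n}$ makes $\lambda\Sigma+(1-\lambda)I$ feasible for $\beta'$. Hence $\Psi_{\beta'}(A)\ge\lambda\Psi_\beta(A)$.

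(c) For $M=tI-A\succ0$, integrating $e^{-y^TMy/2}$ in polar coordinates gives $\mathbb E(U^TMU)^{-n/2}=(\det M)^{-1/2}$. Markov's inequality yields
$$\mathbb P\{U^TAU\ge t-\beta(\det M)^{1/n}\}\le\beta^{n/2}.$$
Take the infimum of the thresholds over $t>\|A\|$ and use (a).

(d) Assume that $A$ is diagonal. By Hadamard's inequality, (7) has a diagonal maximizer $\mathrm{Diag}(s_1,\dots,s_n)$. Let $y$ have independent Gaussian coordinates with second moments $s_i$ and variances $\hat s_i=\min(s_i,\sqrt n)$. Since $\sum_is_i=n$ and $\ln(s_i/\hat s_i)\le s_i/\sqrt n$, its divergence from $\mathcal N(0,I)$ is
$$d_y=-\frac12\sum_i\ln\hat s_i\le\frac n2\ln\frac1\beta+\frac{\sqrt n}2.$$
Put $\tau=(1-\theta)\Psi_\beta(A)/n\in[0,\|A\|]$. The variable $y^T(A-\tau I)y$ has mean $\theta\Psi_\beta(A)\ge\theta(1-\beta)n\|A\|$. Its variance is at most $4\|A\|^2\sum_i\hat s_is_i\le4n^{3/2}\|A\|^2$. It is therefore nonnegative with probability at least $1-C/\sqrt n$.

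Under $\mathcal N(0,I)$, the same event has probability $P=\mathbb P\{U^TAU\ge\tau\}$. The data processing inequality gives $(1-C/\sqrt n)\ln(1/P)\le d_y+\ln2$, which proves (d).

## Appendix B: Proof of Lemma 2

By (8), $\|B'\|\le\sqrt n$, $\|B'\|_F^2\le n^{3/2}$ and $\det B'\le1$.

(a) Expanded by blocks, $x^TB'x$ is a sum of uncorrelated terms. Its mean is $n$ and its variance is at most $C\|B'\|_F^2$. Moreover,
$$Q\ge(x-m)^TB'(x-m)\ge x^TB'x-\frac{(m^TB'x)^2}{m^TB'm},$$
where the fraction is omitted if $m=0$. The fraction has mean at most $\|B'\|$. Therefore
$$\mathbb E_0(1-Q/n)_+\le Cn^{-1/4},\tag{12}$$
which implies (a).

(b) Let $b=B_{ii}$ be the largest diagonal entry, so that $b\ge\mathrm{Tr}(B)/n\ge\max(1,\|B\|/n)$. Write $Q=b(x_i-u)^2+R$, where $u$ and $R\ge0$ depend only on the other coordinates $x_{-i}$. Put $Y=|x_i-u|$.

Split according to whether the block containing $x_i$ has norm greater than $M$. Since its density is bounded,
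$$\mathbb P_0\{Y\le t\}\le\ell M^{-2}+CM^{\ell-1}t.$$
The choice $M=t^{-1/(\ell+1)}$ bounds this by $Ct^{2/(\ell+1)}$. Hence $\ln^+(1/Y)$ has a uniformly bounded second moment. Since $Q\ge bY^2$,
$$\mathbb E_0\big(\ln^+(n/Q)\big)^2\le C\ln^2n,\qquad\ln\|B\|\le\mathbb E_0\ln Q+\ln n+C.\tag{13}$$

Put $\alpha=\mathbb E_0\ln(Q/n)$. On $\{Q\ge n/2\}$, use $\ln(n/Q)\le2(1-Q/n)_+$. On the complement, use the Cauchy-Schwarz inequality with (12) and (13). This gives $\alpha\ge-Cn^{-1/8}\ln n=-o(1)$.

At most $\sqrt n$ eigenvalues of $B$ exceed $\sqrt n$. By (13),
$$\ln\det B\le\sqrt n\ln\|B\|\le\sqrt n\,(\alpha+2\ln n+C).$$
Since $h(x)=\frac n2\ln(2\pi e)-n\delta$, it follows that
$$\mathbb E_0\mathcal L-h(x)\ge n\delta+\frac{n-\sqrt n}2\,\alpha-C\sqrt n\ln n.\tag{14}$$
This proves the first claim.

The density $\bar f$ is the density of $\mu_0$ at $Q$, divided by $\pi^{n/2}Q^{n/2-1}/(\Gamma(n/2)\sqrt{\det B})$. Stirling's formula gives
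$$d_*=h(Q)+\mathbb E_0\mathcal L-h(x)-\alpha+O(\ln n).\tag{15}$$
Given $x_{-i}$, the map $x_i\mapsto Q$ is at most two-to-one, and its derivative has modulus $2bY$. Therefore
$$h(Q)\ge h(Q\mid x_{-i})\ge h(x_i\mid x_{-i})+\mathbb E_0\ln(2bY)-\ln2\ge-C.$$
The last step uses that $h(x_i\mid x_{-i})$ is at least the entropy of one block minus $\frac{\ell-1}2\ln(2\pi e)$. After (14) is inserted into (15), the coefficient of $\alpha$ is $(n-\sqrt n)/2-1$, which is positive for large $n$. Hence $d_*\ge n\delta-o(n)$.

(c) For $n\ge4$, comparing eigenvalues gives $B^{-1}\succeq2I-B'$. The variable $U^TB'U$ has mean $1$ and variance at most $2\|B'\|_F^2/n^2\le2/\sqrt n$. For Haar distributed $O$, the quantity $\mathrm{Tr}(\rho\,O^TB'O)$ is a convex combination of variables with this law. It has the same mean and no larger variance, so Chebyshev's inequality proves (c).

(d) The variables $n(y-1)^2$ are uniformly integrable, by the central limit theorem and their constant mean $2v$. On $y\ge1/2$, the ratio $|J(y)-(y-1)^2/2|/(y-1)^2$ is bounded and tends to zero as $y\to1$. This region therefore contributes $o(1)$. The event $y<1/2$ has exponentially small probability, because $S$ is a sum of i.i.d. nonnegative terms. Its contribution vanishes by the Cauchy-Schwarz inequality and (13) with $Q=S$.

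## Appendix C: Proof of Theorem 4(a)

Scale $B$ as in (8), and fix a small $\theta>0$. Let $a=Oa_0$, where $a_0$ is a top unit eigenvector of $A$. By Lemma 2(c), $a^TB^{-1}a\ge1-\theta$ outside the exceptional set, and this always holds if $B=I$.

Suppose that $f_1$ certifies $E=\{x^TOAO^Tx\ge\varepsilon\}$. This event contains $\{(a^Tx)^2\ge\varepsilon/\|A\|\}$. There is $\kappa=\kappa(\theta)\in(0,1)$ such that the standard Gaussian tail at every $t\ge0$ is at least $\kappa e^{-(1+\theta)t^2/2}$. Using the tail on the side of $a^Tm$, and then (4),
$$\kappa\int e^{-n\tau/(2s)}\pi(ds)\le\mathbb P_1(E)\le e^{-d/p},\qquad\tau:=\frac{(1+\theta)\varepsilon}{(1-\theta)n\|A\|}.$$
Let $\mathcal G=\{Q\ge(1-\theta)n\}$ and $p'=p/\mathbb P_0(\mathcal G)$. By Lemma 2(a), $p'\to p<1$. Jensen's inequality gives
$$\int e^{-p'n\tau/(2s)}\pi(ds)\le\kappa^{-1}e^{-p'd/p}.\tag{16}$$

Put $\zeta=p'\tau/(1-\theta)$. Since $\theta$ is arbitrary, it suffices to prove $\zeta\ge1-e^{-2\delta}-o(1)$. Thus $\zeta<1$ may be assumed.

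The identity $\max_s(2\pi s)^{-n/2}e^{-q/(2s)}=(2\pi eq/n)^{-n/2}$ shows that $f_1\le e^{-\mathcal L}$ wherever $Q>0$. On $\mathcal G$, one has $Q-p'n\tau\ge(1-\zeta)Q$. Factoring $e^{-p'n\tau/(2s)}$ out of each Gaussian component and using (16) gives
$$f_1\le e^{-\mathcal L}(1-\zeta)^{-n/2}\kappa^{-1}e^{-p'd/p}\quad\text{on }\mathcal G.$$
Now $d=-h(x)-\mathbb E_0\ln f_1$ and $\mathbb P_0(\mathcal G)\,p'/p=1$. By Lemma 2(b),
$$d\ge n\delta-o(n)+\frac n2\ln(1-\zeta)+\ln\kappa+d.$$
Cancelling the finite number $d$ proves the required bound on $\zeta$.

## Appendix D: Proof of Theorem 4(b)

The Kotz limit follows from Theorem 3 and Lemma 1(b).

*Divergence of the t-fit.* The moment-matched t-density with $\nu>2$ is
$$\frac{\Gamma((\nu+n)/2)}{\Gamma(\nu/2)\,(\pi(\nu-2))^{n/2}}\Big(1+\frac S{\nu-2}\Big)^{-(\nu+n)/2}.$$
Let $d_\nu$ be its divergence. Put $a=\nu/2-1$, $b=a+n/2$, $u=a/b$ and $y=S/n$. Write Stirling's formula as
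$$\ln\Gamma(a+1)=(a+\tfrac12)\ln a-a+\tfrac12\ln2\pi+\omega(a),\qquad0<\omega(a)<\frac1{12a}.$$
Direct substitution, using $\mathbb E_0y=1$, gives
$$n\delta-d_\nu=\tfrac12\ln u+\omega(b)-\omega(a)+(b+1)\,\mathbb E_0J\big(1+(1-u)(y-1)\big).$$
The function $J(1+t)/t^2=\int_0^1(1-s)(1+st)^{-2}ds$ is monotone in $t$. Hence, for $t=(1-u)(y-1)$,
$$|J(1+t)-t^2/2|\le(1-u)^2\,|J(y)-(y-1)^2/2|.$$
Lemma 2(d) and the identity $b(1-u)=n/2$ now give, uniformly in $\nu>2$,
$$n\delta-d_\nu=\tfrac12\ln u+\tfrac v2(1-u)-\omega(a)+o(1).$$

If $v>1$, the first two terms have a unique maximum at $u=1/v$, with value $(v-1-\ln v)/2>0$. At this value of $u$, $a\to\infty$ and $\omega(a)\to0$. For fixed $n$, the gain $n\delta-d_\nu$ tends to $-\infty$ as $\nu\to2$ and to $0$ as $\nu\to\infty$. A minimizing $\nu$ therefore exists for large $n$. Since $\omega>0$, every minimizer satisfies $u\to1/v$. Hence
$$n/\nu\to\gamma:=v-1,\qquad d_\nu/n\to\delta.$$

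*Thresholds.* Let the rank of $A$ be at most $j$. After a rotation, which leaves these fits unchanged,
$$\|A\|x_1^2\le x^TAx\le\|A\|(x_1^2+\dots+x_j^2).$$
The $j$-dimensional marginal of the t-fit has density proportional to $(1+\|z\|^2/(\nu-2))^{-(\nu+j)/2}$, with a constant tending to $(2\pi)^{-j/2}$. Laplace's method applied to both bounds gives, for $\tau>0$,
$$-\frac1n\ln\mathbb P_1\{x^TAx\ge\tau n\|A\|\}\to\begin{cases}\tau/(2s)&\text{for }\mathcal N(0,sI),\\ \ln(1+\gamma\tau)/(2\gamma)&\text{for the t-fit.}\end{cases}$$
Both rates are continuous and strictly increasing. By (4), the limit of $T/(n\|A\|)$ is the value of $\tau$ at which the rate equals $\lim d/(np)$.

For $\mathcal N(0,sI)$, $d/n=\delta+\frac12(1/s-1+\ln s)$. Taking $s=e^{-2\delta}$ and $s=1$ gives the second and third rows. For the t-fit, solving $\ln(1+\gamma\tau)/(2\gamma)=\delta/p$ gives the fourth. The strict ordering follows from the strict concavity of $1-e^{-t}$ and from $1-e^{-t}<t<e^t-1$ for $t>0$.
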